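\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}

\title{Who Gets Paid in the Core of the Assignment Game:\\ A Short Proof from the Definitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give one short proof of the following two characterizations, stated by Vazirani \cite{Vaz22}, for the assignment game on a finite bipartite graph with non-negative real weights:
\begin{enumerate}
\item A player has positive profit in some core imputation if and only if every maximum weight matching matches that player.
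\item An edge receives exactly its weight in every core imputation if and only if some maximum weight matching contains it.
\end{enumerate}
The earlier proofs known to us start from a duality theorem and then refine it. Ours consists of one pass over the players and one exchange along an alternating path, and it quotes no theorem. The theorems of Egerv\'ary, Shapley--Shubik and Demange--Leonard come out as corollaries.

We also recover the corresponding one-way implications for general graph matching games with non-empty core. For the unconstrained and constrained bipartite $b$-matching games, we recover the fact that optimal dual solutions give core imputations, though in general not all of them.
\end{abstract}

\section{Introduction}
\label{sec.intro}

In the assignment game of Shapley and Shubik \cite{SS71}, the players are the vertices of an edge-weighted bipartite graph, and a coalition earns the weight of the best matching among its members. The {\em core} consists of those divisions of the total earnings under which no coalition would do better on its own. Vazirani \cite{Vaz22} asked three questions about it:
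\begin{enumerate}
\item Which players can receive a positive profit?
\item Which edges, or {\em teams}, can receive more than their weight?
\item What happens when the maximum weight matching is not unique?
\end{enumerate}
His main result on this game, Theorems 3 and 4 of \cite{Vaz22}, settles all three. The players who can be paid are those matched by every maximum weight matching, and the teams that can be overpaid are those used by none. That no other player is paid, and no other team overpaid, follows by adding up inequalities. The work lies in producing a core imputation that favors a given player or team.

Our construction is easy to describe in the tennis club used as an illustration in \cite{Vaz22}, where a team is a mixed doubles pair and its weight is its prize money. Suppose the club starts paying its members stipends for staying at home. It takes the members one by one and gives each the largest stipend possible, subject to one rule: no way of choosing who plays and who stays at home may bring in more, in prizes and stipends together, than the worth of the original game. {\em After one round, the stipends form a core imputation.} To favor a player, serve that player first. To favor a team, first increase its prize under the same rule. This is the proof of Theorem \ref{thm.main}.

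The following table shows what the known proofs need; details are in Section \ref{sec.related}.

\begin{center}
\small
\begin{tabular}{p{3.6cm}p{5.6cm}p{5.6cm}}
\hline
Proof & Results assumed & Further argument \\
\hline
\cite{Vaz22} & LP duality, strict complementarity, Birkhoff, Shapley--Shubik & Passing from fractional to integral optimal matchings \\[3pt]
\cite{BBS21} & Egerv\'ary's min-max theorem & One perturbation for edges and another for vertices \\[3pt]
\cite{Dem82,Leo83,NR02} & Shapley--Shubik & One attainability theorem for players and another for pairs \\[3pt]
This paper & None & One pass and one exchange \\
\hline
\end{tabular}
\end{center}

Our proof does not establish a duality theorem first and then sharpen it. The argument that shows the core to be non-empty already produces the required imputation. It treats players and teams alike, and it handles real weights with no limiting argument and no small parameter.

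Section \ref{sec.assignment} contains the proof. Sections \ref{sec.concurrent} and \ref{sec.b} derive from it the results announced above for general graphs and for $b$-matchings.

\section{Related Works}
\label{sec.related}

The proof in \cite{Vaz22} identifies the core with the set of optimal solutions to a dual LP, applies strict complementarity, and uses Birkhoff's theorem to decompose optimal fractional matchings. It is brief, but the required imputation is supplied by the strict complementarity theorem.

The closest work, and the simplest earlier proof we know, is Lemma 6 of B\'erczi, B\'erczi-Kov\'acs and Sz\"ogi \cite{BBS21}. It contains both characterizations, in the language of weighted covers. They first add to the weight of each edge half of its slack, and then lower the weights around each vertex by a fraction of its slack, keeping the set of optimal matchings unchanged throughout. They obtain an optimal cover for the new weights from Egerv\'ary's theorem \cite{Ege31} and translate it back. We share with them the idea of increasing the weight of an unused edge. The difference is that we use up the whole slack, and we do the same for single players. The new weights of the single players are then themselves the cover, so Egerv\'ary's theorem is not needed.

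A third route goes through marginal contributions. Demange \cite{Dem82} and Leonard \cite{Leo83} proved that each player attains his or her marginal contribution in the core, and N\'u\~nez and Rafels \cite{NR02} found the attainable core bounds for mixed pairs. These results imply the two characterizations. We reprove them, for players and for the upper bound on edges, in Corollary \ref{cor.marginal}. Paying the players one at a time, each as much as possible, is used in \cite{NR03,NS17} to describe the extreme points of the core.

The ingredients of our proof are classical. Enlarging an instance until it is saturated is the method of Tutte's \cite{Tut47} and Lov\'asz's \cite{Lov75} proofs of the 1-factor theorem. Lemma \ref{lem.exchange} is a special case of Shapley's theorem that players on opposite sides are complements \cite{Sha62}. Its proof is the exchange used in de Caen's proof of K\H{o}nig's theorem \cite{dC88}; see also \cite[Section 1.3]{Seb26}. Increasing a stipend amounts to lowering the weights of all edges at one vertex, a step familiar from inductive proofs of total dual integrality for matchings \cite{SS77}. Our contribution is to combine these ingredients into a single pass that proves the entire statement.

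\section{The Core of the Assignment Game}
\label{sec.assignment}

\subsection{Definitions and Preliminary Facts}
\label{sec.defs}

Let $G=(U,V,E)$ be a finite bipartite graph with weights $w:E\to\R_+$, where zero weights are allowed. Let $N=U\cup V$ be the set of players. We regard edges as two-element subsets of $N$, and we write $y(S)=\sum_{q\in S}y_q$.

\begin{definition}
The {\em worth} $p(S)$ of a coalition $S\subseteq N$ is the largest weight of a matching inside $S$. Put $W=p(N)$. A {\em core imputation} is a vector $y\in\R_+^N$ with $y(N)=W$ and $y(S)\ge p(S)$ for all $S\subseteq N$.
\end{definition}

\begin{definition}[Terminology of \cite{Vaz22}]
A player or a team is {\em essential}, {\em viable} or {\em subpar} according as it is matched in all, in some but not all, or in none of the maximum weight matchings. Player $q$ is {\em paid sometimes} if $y_q>0$ for some core imputation $y$. Team $e$ is {\em always paid fairly} if $y(e)=w(e)$ for every core imputation $y$.
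\end{definition}

The next definition puts players and teams on the same footing.

\begin{definition}
A {\em block} is an edge or a singleton $\{q\}$, and we set $w(\{q\})=0$. A {\em line-up} is a partition of $N$ into blocks. Player $q$ is {\em alone} in it if $\{q\}$ is one of its blocks. Given any weights on the blocks, a line-up is {\em optimal} if the sum of the weights of its blocks is maximum.
\end{definition}

A line-up is just a matching together with its unmatched players. Under $w$, the optimal line-ups are the maximum weight matchings, and they weigh $W$. The following lemma is the only place in the proof where bipartiteness is used.

\begin{lemma}
\label{lem.exchange}
Let the blocks have arbitrary real weights. If $u\in U$ is alone in an optimal line-up $P$, and $v\in V$ is alone in an optimal line-up $Q$, then both are alone in some optimal line-up.
\end{lemma}

\begin{proof}
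In the graph formed by the edges of $P$ and $Q$, let $C$ be the component of $u$. Since $u$ meets no edge of $P$, this is a path starting at $u$, possibly of length zero, whose edges lie alternately in $Q$ and in $P$. It enters $V$ only along edges of $Q$, so it avoids $v$. Exchange the blocks of $P$ and $Q$ inside $C$. The two resulting line-ups have the same combined weight as $P$ and $Q$, so both are optimal. The one that agrees with $P$ on $C$ and with $Q$ elsewhere leaves both $u$ and $v$ alone.
\end{proof}

\subsection{The first two questions: Allocations to players and to teams}
\label{sec.main}

\begin{theorem}
\label{thm.main}
The core of the assignment game is non-empty. Moreover, for every player $q\in N$ and every team $e\in E$:
\begin{align*}
q \text{ is paid sometimes} &\iff q \text{ is essential},\\
e \text{ is always paid fairly} &\iff e \text{ is viable or essential}.
\end{align*}
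\end{theorem}

\begin{proof}
We show that for every block $B$,
\[
y(B)=w(B) \text{ for every core imputation } y \iff B \text{ lies in a line-up that is optimal under } w .
\]
For $B=e$ this is the second equivalence. For $B=\{q\}$ it is the first, with both sides negated.

$(\Leftarrow)$ Let $P$ be an optimal line-up and $y$ a core imputation. We have $y(A)\ge w(A)$ for every $A\in P$, and both sides sum to $W$ over $P$. So equality holds for every $A\in P$.

$(\Rightarrow)$ To {\em raise} a block means to increase its weight, possibly by zero, until the heaviest line-up containing it weighs $W$. Line-ups that do not contain the block are unaffected. Hence no line-up ever weighs more than $W$, and a line-up that reaches weight $W$ stays optimal from then on.

Raise $B$, and then raise each singleton once, in any order. Call the final weights $w'$, and put $y_q=w'(\{q\})\ge0$. Every player is now alone in some optimal line-up. By Lemma \ref{lem.exchange}, the two ends of any edge $\{u,v\}$ are both alone in some optimal line-up. Pairing them up cannot increase its weight, so $y_u+y_v\ge w'(\{u,v\})$. Thus
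\begin{equation}
\label{eq.cover}
y(A)\ \ge\ w'(A)\ \ge\ w(A)\qquad\text{for every block } A .
\end{equation}
Summing (\ref{eq.cover}) over a best matching inside $S$ gives $y(S)\ge p(S)$ for every $S\subseteq N$. Also $y(N)\le W$, because $y(N)$ is the $w'$-weight of the line-up in which everyone is alone. So $y$ is a core imputation, whichever block $B$ we started from.

If $B$ lies in no line-up that is optimal under $w$, then the first raise was positive, and $y(B)\ge w'(B)>w(B)$.
\end{proof}

\begin{example}
Let the edges $\{u_1,v_1\}$, $\{u_2,v_2\}$ and $B=\{u_1,v_2\}$ have weights $2$, $2$ and $3$. Then $W=4$ and $B$ is subpar. Raising $B$ brings its weight to $4$. Raising $u_1,u_2,v_1,v_2$ in this order then gives the profits $2,0,0,2$, which overpay $B$. Had we skipped the first raise, the same order would have given $2,1,0,1$, a core imputation that pays $B$ fairly.
\end{example}

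The same proof tells us how much a player or a team can be paid.

\begin{corollary}[\cite{Dem82,Leo83,NR02}]
\label{cor.marginal}
In the assignment game, the maximum of $y(B)$ over the core is $W-p(N\setminus B)$, for every block $B$.
\end{corollary}

\begin{proof}
The first raise gives $B$ the weight $W-p(N\setminus B)$, so by (\ref{eq.cover}) the imputation constructed pays $B$ at least this much. No core imputation pays more, since it must leave $p(N\setminus B)$ to the other players.
\end{proof}

It also yields the duality theorems from which the earlier proofs start. A {\em cover} is a vector $y\in\R_+^N$ with $y(e)\ge w(e)$ for all $e\in E$.

\begin{corollary}[\cite{Ege31,SS71}]
\label{cor.duality}
In the assignment game, the minimum of $y(N)$ over all covers is $W$, and the covers attaining it are exactly the core imputations. If $w$ is integral, one of them is integral.
\end{corollary}

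\begin{proof}
A non-negative vector is a cover if and only if $y(S)\ge p(S)$ for all $S$. So every cover has $y(N)\ge W$, with equality exactly on the core, which is non-empty. If $w$ is integral, so is every raise.
\end{proof}

\subsection{The third question: Degeneracy}

Nothing above assumed that the maximum weight matching is unique. Theorem \ref{thm.main} therefore answers the third question, as it does in \cite{Vaz22}: viable players are never paid, and viable teams are always paid fairly. As in \cite{BBS21}, one imputation displays the whole classification.

\begin{corollary}
\label{cor.single}
The assignment game has a core imputation that pays exactly the essential players and overpays exactly the subpar teams.
\end{corollary}

\begin{proof}
Average the imputations constructed in Theorem \ref{thm.main}, one for each block. The core is convex, so the average $y$ lies in it. By (\ref{eq.cover}), $y(B)>w(B)$ whenever $B$ lies in no optimal line-up. By Theorem \ref{thm.main}, $y(B)=w(B)$ for all other blocks.
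\end{proof}

\section{The Core of Concurrent Games}
\label{sec.concurrent}

The definitions of Section \ref{sec.defs} make sense on any finite graph with non-negative weights. Following \cite{Vaz22}, the resulting game is called {\em concurrent} if its core is non-empty.

\begin{theorem}[\cite{Vaz22}]
In a concurrent game, every player who is paid sometimes is essential, and every viable or essential team is always paid fairly.
\end{theorem}

\begin{proof}
This is the direction $(\Leftarrow)$ in the proof of Theorem \ref{thm.main}, which did not use bipartiteness.
\end{proof}

Both converses fail for concurrent games; see \cite[Examples 6 and 7]{Vaz22}. Our construction breaks down at Lemma \ref{lem.exchange}, because the alternating path from $u$ may end at its neighbor $v$ and close an odd cycle.

\section{The Core of Bipartite $b$-Matching Games}
\label{sec.b}

\subsection{Definitions and Preliminary Facts}

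Let $G$ be bipartite again, and give each player $q$ a positive integer capacity $b_q$. A {\em $b$-matching} is a multiset of edges that meets each $q$ at most $b_q$ times. The {\em unconstrained} game allows repeated edges, and the {\em constrained} game does not. In either game, $p(S)$ is the largest weight of an allowed $b$-matching inside $S$, and $W$ and the core are defined as before.

\begin{definition}
A {\em dual solution} is a pair $y\in\R_+^N$, $z\in\R_+^E$ with $y(e)+z_e\ge w(e)$ for all $e\in E$. In the unconstrained game we require $z=0$. Its {\em value} is $\sum_q b_qy_q+\sum_e z_e$, and it is {\em optimal} if its value is minimum. An allocation $\alpha$ {\em corresponds} to $(y,z)$ if it is obtained by paying $b_qy_q$ to each $q$ and, in addition, dividing each $z_e$ into two non-negative shares for the ends of $e$.
\end{definition}

\subsection{Core Imputations and Optimal Dual Solutions}

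The next theorem is proved in \cite{Vaz22} using LP duality and total unimodularity. We replace both by Theorem \ref{thm.main}. The opening inequality is the usual one, going back to Owen \cite{Owe75}. The edge gadget is Tutte's \cite{Tut54}, and it was applied to these games in \cite{BKPW18}.

\begin{theorem}[\cite{Vaz22}]
\label{thm.b}
In both the unconstrained and the constrained bipartite $b$-matching game, optimal dual solutions exist, and every allocation corresponding to one is a core imputation.
\end{theorem}

\begin{proof}
Let $\alpha$ correspond to a dual solution $(y,z)$. Summing the dual constraints over a best $b$-matching inside $S$ gives
\[ p(S)\ \le\ \sum_{q\in S}b_qy_q+\sum_{e\subseteq S}z_e\ \le\ \alpha(S). \]
Since $\alpha(N)$ is the value of $(y,z)$, it suffices to find a dual solution of value at most $W$. For each game we build an assignment game containing $b_q$ copies of each player $q$. We take a core imputation $t$ of that game, and let $y_q$ be the least profit of a copy of $q$.

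{\em Unconstrained game.} For each edge $e=\{u,v\}$, join every copy of $u$ to every copy of $v$ with weight $w(e)$. Then $(y,0)$ is a dual solution. Every matching of the copies projects to a $b$-matching of the same weight. So the total of $t$ is at most $W$, and hence so is the value of $(y,0)$.

{\em Constrained game.} For each edge $e=\{u,v\}$, add two new players $e_u$ and $e_v$. Join them to each other, join $e_u$ to all copies of $u$, and join $e_v$ to all copies of $v$, always with weight $w(e)$. This graph is bipartite. A matching uses at most two of the edges made for $e$, and the edges $e$ for which it uses two form a constrained $b$-matching. So the total of $t$ is at most $W+\sum_e w(e)$. Put $z_e=t_{e_u}+t_{e_v}-w(e)\ge0$. Then
\[ y_u+y_v+z_e=(y_u+t_{e_u})+(y_v+t_{e_v})-w(e)\ \ge\ w(e), \]
so $(y,z)$ is a dual solution. Its value is at most the total of $t$ minus $\sum_e w(e)$, which is at most $W$.
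\end{proof}

It is known that the core can contain other imputations as well; see \cite{Sot92,BKPW18,Vaz22}. One instance shows this for both games.

\begin{example}
\label{ex.b}
Take a four-cycle whose vertices have capacity $2$, and attach a leaf $r$ of capacity $1$ to one of its vertices, $u$. Give all five edges weight $1$. By counting degrees, a coalition containing $k$ vertices of the cycle has worth at most $\lfloor(2k+1)/2\rfloor=k$. Hence $W=4$, and paying $1$ to each vertex of the cycle is a core imputation in both games.

An optimal dual solution has value $4$. Adding the constraints of the four cycle edges shows that the vertices and edges of the cycle account for all of this value. So $y_r=z_{\{u,r\}}=0$, which forces $y_u\ge1$. Every corresponding allocation therefore pays $u$ at least $2$, and the core imputation above corresponds to no optimal dual solution.
\end{example}

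\begin{remark}
We depart from \cite{Vaz22} at two points.
\begin{enumerate}
\item Example \ref{ex.b} replaces the instance used there for the constrained game. The two imputations offered for that instance, $(1,0,0,3)$ and $(0,0,1,3)$, do correspond to an optimal dual solution, namely the one whose only non-zero entries are $y_{v_2}=3$ and $z_{\{u_1,v_1\}}=1$.
\item We do not claim the extension of Theorem \ref{thm.b} to lower bounds given in \cite[Section 8]{Vaz22}, since it fails as stated. Take edges $\{u,v_1\}$ and $\{u,v_2\}$ of weights $2$ and $1$. Let all upper bounds be $1$, and let the only non-zero lower bound be $1$, on the second edge. The game is worth $1$ and the coalition $\{u,v_1\}$ is worth $2$, so the core is empty.
\end{enumerate}
\end{remark}

\section{Discussion}

The construction in Theorem \ref{thm.main} is also an algorithm. It performs $|N|+1$ raises, and each of them needs only the value of one maximum weight matching problem.

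Raising makes sense in any game whose worth is the weight of a best partition into prescribed blocks, all singletons among them. Our proof needed just one further property: if each member of a block is alone in some optimal line-up, then all of them are alone in a single optimal line-up. It would be interesting to find other games for which this property has as short a proof as Lemma \ref{lem.exchange}.

\end{document}
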